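# Randomized sum-up rounding for optimal experimental design with wave dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor placement problems are commonly solved by relaxing the binary weights and rounding the result. For smoothing forward maps, the integrality gap is known to vanish under mesh refinement. We determine its worst-case order, up to logarithmic factors, for the wave equation, whose forward map is not compact. The sensors are cells of a uniform mesh of width $h$ in a cube of any dimension. Each records the field over a fixed time interval, and the wave speed is real analytic near the cube. In this setting sum-up rounding can lose a fixed fraction of the information on arbitrarily fine meshes. We prove that a randomized variant meets the budget exactly and, with high probability, reproduces the information operator of any given relaxed design to within $O(\sqrt{h\log(1/h)})$ in operator norm, with no frequency cutoff. Suppose also that the full array observes all waves and that a fixed fraction of the cells is selected. Then the relative integrality gap is $O(h\log(1/h))$ for A- and D-optimal design and $O(\sqrt{h\log(1/h)})$ for E-optimal design, uniformly over Gaussian priors and noise levels. Lower bounds for a periodic medium of constant speed show that the exponents $1$ and $1/2$ cannot be improved.

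**Keywords** Optimal experimental design · Sum-up rounding · Integrality gap · Wave equation · Matrix concentration

**Mathematics Subject Classification** 62K05 · 90C10 · 35L05 · 93B07

## 1 Introduction

Design of experiments (DOE) for an inverse problem asks where a limited number of sensors should be placed. The usual approach solves a convex relaxation, in which a sensor may be fractionally present, and then rounds. Its success is measured by the integrality gap. When the candidate sensors come from a mesh, we need to know how this gap depends on the mesh width $h$.

Yu and Anitescu [27] proved that the A- and D-optimal gaps tend to zero when the forward map is an integral operator with a Lipschitz kernel and the prior covariance is a multiple of the identity. They used a multidimensional version of sum-up rounding (SUR) [22]. One of their main motivations was convergence observed numerically for a hyperbolic problem [28]. Yet their theory excludes wave dynamics, whose kernels are singular [27, §2.1]. Both their argument and the theory of SUR for elliptic control [18] rest on compactness, which hides the oscillations that rounding creates. A wave can resonate with those oscillations, however fine the mesh. For the same reason E-optimality, which degenerates in [27], becomes a substantial problem for waves.

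Rounding guarantees from finite-dimensional DOE do not fill this gap. They depend on the dimension of the parameter [2] or on an effective dimension [6], and the latter is unbounded as the prior and noise level vary. Matrix concentration inequalities [1, 10] also carry a dimension factor.

The closest work on waves comes from control theory and harmonic analysis. Privat, Trélat and Zuazua [21] showed, under quantum ergodicity assumptions, that a spectral observation criterion has no relaxation gap over measurable sets. Humbert, Privat and Trélat [14] showed that the least fraction of time a geodesic spends in a random checkerboard on the two-dimensional torus converges to the density of the checkerboard. Kolountzakis [16] found the square-root law for the discrepancy of line segments on a checkerboard. Mulherkar [20] proved upper bounds for the mass of Fourier extensions on random unions of balls, at the frequency whose wavelength matches the balls. We know of no earlier rate that holds for general relaxed designs and for all frequencies at once.

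We prove such a rate for the scalar wave equation with a speed that is real analytic near the sensor region. Let $G(w)$ be the information operator of a relaxed design $w$. A linear-time randomized rounding gives a binary design $z$ with the same budget such that, with probability at least $1-h$,
$$\|G(z)-G(w)\|\le C\sqrt{h\log(1/h)} .$$
Now suppose that the full array observes all waves. Let $L$ be the fraction of cells selected, and let $\delta=h\log(1/h)/L$ be small. Then the relative gap is $O(\delta)$ for the A and D criteria and $O(\sqrt\delta)$ for the E criterion. The constants do not depend on the prior, the noise level, or any discretization of the parameter. For constant speed on the torus and $L=1/2$, we give priors with gaps of order at least $h$ and $\sqrt h$, respectively.

The rounding rule is the known pivotal method [5, 24]. Our main contribution is Theorem 1, which controls the infinite-dimensional operator $G$ by polynomially many matrices of polynomial size. Geometric optics alone cannot do this. A wave of arbitrarily high frequency may travel along a cell face, and then its ray does not determine what each cell records (see [13] on grazing rays). We keep the profile of the wave at the diffraction scale and count the ways in which such profiles can meet the mesh.

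Section 2 sets up the design problems, and Sect. 3 describes the rounding. Section 4 proves the operator estimate, which Sect. 5 applies to the three criteria. Section 6 gives the lower bounds, and Sect. 7 discusses limitations.

## 2 Estimation framework

### 2.1 The wave observation map

Let $N\ge2$, $h=1/N$ and $n=N^P$. Divide $V=[0,1)^P$ into half-open cubes $V_1,\dots,V_n$ of side $h$. We identify $f\in\mathbb R^n$ with the function that equals $f_i$ on $V_i$ and vanishes outside $V$. The unknown is a solution of
$$\partial_t^2u=c(x)^2\Delta u\quad\text{in }\Omega,$$
or equivalently its initial data. We allow three settings.

- **(a)** $\Omega=\mathbb R^P/\mathbb Z^P$, and $c>0$ is real analytic.
- **(b)** $\Omega\subset\mathbb R^P$ is a domain containing $\overline V$, with Dirichlet or Neumann conditions. Both $c$ and $1/c$ are positive and bounded, and $c$ is real analytic near $\overline V$.
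- **(c)** $\Omega=(0,1)^P$, with Dirichlet or Neumann conditions, and $c$ is constant.

Let $\mathcal H$ be the Hilbert space of finite-energy solutions modulo constants, with
$$\|u\|^2=\int_\Omega \big(c^{-2}|\partial_tu|^2+|\nabla u|^2\big)\,dx .$$
We complexify when convenient, which changes no spectrum or trace. Sensor $i$ records $v=c^{-1}\partial_tu$ on $(0,T)\times V_i$. The information operator is defined by
$$\langle G(f)u,u\rangle=\int_0^T\!\!\int f\,|v|^2\,dx\,dt .$$
Thus $G(f)=\sum_if_iG_i$ with $G_i\succeq0$, and $\|G(f)\|\le T\|f\|_\infty$.

Throughout, $C$ and $c_0$ denote positive constants that depend only on $P,\Omega,c,T$ and the boundary conditions. They may change from line to line.

### 2.2 Bayesian design problems

A *relaxed design* is a vector $w\in[0,1]^n$ whose sum is a prescribed integer $n_0\ge1$. It is *binary* if $w\in\{0,1\}^n$. Put $L=n_0/n$.

The record of sensor $i$ is corrupted by Gaussian white noise of variance $\sigma^2/w_i$. A Gaussian prior with covariance $\Gamma\ne0$ then gives the posterior covariance
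$$\Gamma_{post}(w)=\Gamma^{1/2}\big(I+\sigma^{-2}\Gamma^{1/2}G(w)\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}.$$
A discretized parameter corresponds to $\Gamma$ of finite rank. The three criteria are
$$\phi_A=\operatorname{tr}\Gamma_{post},\qquad \phi_D=\log\det\big(I+\sigma^{-2}\Gamma^{1/2}G(w)\Gamma^{1/2}\big),\qquad \phi_E=\|\Gamma_{post}\|.$$
We minimize $\phi_A$ and $\phi_E$ and maximize $\phi_D$. In finite dimensions, $\phi_D$ is $-\log\det\Gamma_{post}$ up to a constant. For A and D we take $\Gamma$ of trace class, and for E any bounded $\Gamma\succeq0$ is allowed. The relative integrality gap is
$$\operatorname{gap}=\frac{|\text{binary optimum}-\text{relaxed optimum}|}{\text{relaxed optimum}}.$$

In Sect. 5 we assume that the full array observes all waves:
$$G(\mathbf 1)\succeq\kappa I\quad\text{for some }\kappa>0. \tag{1}$$
This always holds in settings (a) and (c). There the modes are orthogonal and their frequencies are discrete. A mode of frequency $\omega>0$ contributes at least $T/2-|\sin\omega T|/(2\omega)$ times its energy, and a zero mode contributes $T$ times its energy.

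## 3 A randomized sum-up rounding procedure

### 3.1 Resonance in the basic strategy

Take setting (a) with $c\equiv1$, $N$ divisible by $4$, and $w\equiv1/2$. Scanning the cells line by line, SUR produces the pattern $z=0,1,0,1,\dots$ along $x_1$. For
$$u=\sin(\pi Nt/2)\cos(\pi Nx_1/2-\pi/4),$$
the function $|v|^2$ is proportional in space to $1+\sin(\pi Nx_1)$. The sine has mean $-2/\pi$ on every selected cell. Hence
$$\langle G(z)u,u\rangle=(1-2/\pi)\,\langle G(w)u,u\rangle$$
for every such $N$, and refinement does not reduce the loss.

### 3.2 The randomized strategy

Order the cells arbitrarily and start from $x=w$. While $x$ is not binary, let $i<j$ be its first two fractional entries. Two exist because the sum is an integer. Put
$$d_+=\min(1-x_i,x_j),\qquad d_-=\min(x_i,1-x_j).$$
Replace $x$ by $x+d(e_i-e_j)$, where $d=d_+$ with probability $d_-/(d_++d_-)$ and $d=-d_-$ otherwise.

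Each step has conditional mean zero and makes at least one more entry integral. After fewer than $n$ steps we obtain a binary design $z$ with $\mathbb Ez=w$. As in SUR, a single remainder is carried along the scan.

### 3.3 Properties of the rounding

For a bounded self-adjoint operator $B$, write $\operatorname{top}(B)=\max(0,\sup\operatorname{spec}B)$. Matrix concentration for this type of rounding is due to Harvey and Olver [10]. We prove the form we need by the method of [1].

**Lemma 1.** *(i) If $\mathcal Q$ is a nonnegative quadratic form on $\mathbb R^n$, then $\mathbb E\,\mathcal Q(z-w)\le2\sum_iw_i\mathcal Q(e_i)$.*

*(ii) Let $0\preceq B_i\preceq bI$ be matrices of size $m$, and let $0<\eta\le1/2$. Put $f_i=\pm(z_i-w_i)-\eta(z_i-w_i^2)$, with the same sign for all $i$. Then, for $t>0$,*
$$\mathbb P\Big(\operatorname{top}\Big(\sum_if_iB_i\Big)\ge t\Big)\le m\,e^{-\eta t/(8b)}.$$

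*Proof.* For (i), use the orthogonality of martingale increments and $\mathcal Q(e_i-e_j)\le2\mathcal Q(e_i)+2\mathcal Q(e_j)$. The expected sum of $d^2$ over the steps involving $i$ is $\operatorname{Var}z_i\le w_i$.

For (ii), put $\theta=\eta/(8b)$ and
$$S(x)=\theta\sum_i\big(\pm(x_i-w_i)-\eta(x_i^2-w_i^2)\big)B_i.$$
One step changes $S$ by $Y=\theta(a_iB_i+a_jB_j)$, where $|a_i|,|a_j|\le2|d|$. Conditionally on the past, $\mathbb Ea_i=\mathbb Ea_j=-\eta\,\mathbb Ed^2$. We have $\|Y\|\le1$ and $Y^2\preceq8\theta^2b\,d^2(B_i+B_j)$. Therefore
$$\mathbb Ee^Y\preceq I+\mathbb EY+\mathbb EY^2\preceq I.$$
By the Golden–Thompson inequality, $\operatorname{tr}e^{S(x)}$ is a supermartingale, and it starts at $m$. Since $z_i^2=z_i$, Markov's inequality gives the claim. □

## 4 Approximation of the information operator

### 4.1 Localization and concentration of waves

We first pass to the whole space. In each setting, a solution extends to a fixed cube $(-4r,1+4r)^P$ on which $c$ is analytic, periodically or by reflection if necessary. Its energy there is at most $C\|u\|^2$. Keep $c$ unchanged within distance $3r$ of $V$. Modify it elsewhere so that it is smooth and positive on $\mathbb R^P$ and constant outside a compact set.

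Split $[0,T]$ into equal intervals of length $T_0\le1$ with $T_0\max c\le r/2$. At the start of each interval, subtract from $u$ its mean over the larger cube. Then multiply the Cauchy data by a cutoff that is supported in that cube and equals one within distance $3r$ of $V$. By Poincaré's inequality, the resulting whole-space solution has energy at most $C\|u\|^2$. By finite propagation speed, it gives the same $v$ on $V$ throughout the interval.

On $L^2(\mathbb R^P)$ let $\mathcal A=-c\Delta c$ and $\Lambda=\mathcal A^{1/2}$. Whole-space solutions satisfy
$$v(t)=e^{-it\Lambda}a_++e^{it\Lambda}a_-,$$
and their energy is $2\|a\|^2$, where $a=(a_+,a_-)$. Define $G_0(f)$ on $L^2\oplus L^2$ by the quadratic form $\int_0^{T_0}\!\int f|v|^2$. Summing over the time intervals gives
$$\operatorname{top}G(f)\le C\operatorname{top}G_0(f). \tag{2}$$

We use three published estimates. Here $\langle Y\rangle=1+|Y|$, and $q^{\mathrm w}$ is the Weyl quantization of $q$. For $Y\in\mathbb R^{2P}$, let $W_Y$ be the unitary phase-space translation, and let $\varphi_Y=W_Y\varphi_0$ with $\varphi_0$ the normalized standard Gaussian.

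- **(E1)** ([3] for eigenfunctions, [25] for quasimodes.) Let $P\ge2$ and $\lambda\ge1$. Suppose $\psi$ has Fourier support in $|\xi|\le C\lambda$, with $\|\psi\|\le C$ and $\|(\Delta+\lambda^2c^{-2})\psi\|\le C\lambda$. Then its $L^2$ norm on a bounded piece of a hyperplane is $O(\lambda^{1/4})$. The constant involves only bounds on $1/c$ and on finitely many derivatives of $c$, so it is uniform under translation of the hyperplane.
- **(E2)** ([7, Ch. 8].) For $g\in C_c^\infty(\mathbb R)$, the operator $g(\hbar^2\mathcal A)$ differs by $O(\hbar^2)$ in norm from the semiclassical Weyl quantization of $g(c^2|\xi|^2)$. There is no term of order $\hbar$ because the subprincipal symbol of $\hbar^2\mathcal A$ vanishes.
- **(E3)** ([15, §4].) Let $q$ be real, with all derivatives of order at least two bounded, and let $\chi_t$ be its Hamiltonian flow. For $|t|\le1$ and every $M$,
$$|\langle e^{-itq^{\mathrm w}}\varphi_Y,\varphi_{Y'}\rangle|\le C_M\langle Y'-\chi_tY\rangle^{-M},$$
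where $C_M$ depends only on $M$, $P$ and those bounds.

Put $\|\varphi\|_\lambda=\|\varphi\|+(1+\lambda)^{-1}\|(\mathcal A-\lambda^2)\varphi\|$. Part (i) of the next lemma is the familiar fact that a wave spends time $O(h)$ in a cell; compare [23].

**Lemma 2.** *(i) If $Q$ is an axis-parallel cube of side at most $3h$, then $\int_0^{T_0}\!\int_Q|v|^2\le Ch\|a\|^2$. In particular, $\|G_i\|\le Ch$.*

*(ii) If $\Sigma=\{x_j=s\}\cap[-1,2]^P$ and $\lambda\ge1$, then $\int_\Sigma|\varphi|^2\le C\lambda^{1/2}\|\varphi\|_\lambda^2$.*

*Proof.* Let $\lambda\ge1$ and $\|\varphi\|_\lambda=1$, and put $\mathcal L=\Delta+\lambda^2c^{-2}$. The function $\psi=c\varphi$ satisfies
$$\|\psi\|\le C,\qquad\|\mathcal L\psi\|\le C\lambda. \tag{3}$$
For $b\in C_c^\infty$ we have $\|[c^{-2},b(D/\lambda)]\|\le C/\lambda$, so such multipliers preserve (3). We can therefore split $c\varphi$ into $2P+2$ pieces that satisfy (3). One has spectrum in $|\xi|\le\lambda/(2\max c)$, and one has spectrum in $|\xi|\ge2\lambda/\min c$. Each of the others has spectrum in a set $\{\pm\xi_j\ge c_0\lambda,\ |\xi|\le C\lambda\}$.

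If $\psi$ is one of the first two pieces, then
$$\|\nabla\psi\|^2+\lambda^2\|\psi\|^2\le C|\langle\mathcal L\psi,\psi\rangle|\le C\lambda\|\psi\|.$$
Its $H^1$ norm is bounded, and hence so are its traces on all coordinate hyperplanes.

Now let $\psi$ have spectrum in $\xi_j\ge c_0\lambda$; the other sign is similar. Choose a real Schwartz function $\theta$ with $\theta(0)=1$ and spectrum in $[-c_0/2,c_0/2]$. Put $\vartheta=\theta(\lambda(x_j-s))$ and $\Theta=\int_{-\infty}^{x_j}\vartheta^2$, so that $|\Theta|\le C/\lambda$. Integration by parts gives
$$\tfrac12c_0\lambda\|\vartheta\psi\|^2\le\langle D_j(\vartheta\psi),\vartheta\psi\rangle=|\operatorname{Im}\langle\mathcal L\psi,\Theta\psi\rangle|\le C.$$
Bernstein's inequality in $x_j$ now yields $\int_{x_j=s}|\psi|^2\le C$.

These bounds prove (ii) for $P=1$. For $P\ge2$, apply (E1) to the last $2P$ pieces.

Integrating each bounded trace in its own direction gives $\int_Q|\varphi|^2\le Ch\|\varphi\|_\lambda^2$. This also holds for $0\le\lambda\le1$, where $\|\cdot\|_\lambda$ controls the $H^2$ norm. Take $\zeta\in C_c^\infty(\mathbb R)$ equal to one on $[0,T_0]$, and let $\hat v_\tau$ be the time Fourier transform of $\zeta v$. The spectral theorem gives $\int\|\hat v_\tau\|_{|\tau|}^2\,d\tau\le C\|a\|^2$. Plancherel's theorem and (2) prove (i). □

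### 4.2 Band operators and ray patterns

The first auxiliary lemma is a standard localization principle for band operators.

**Lemma 3.** *Let $E$ be a projection-valued measure on $\mathbb R^d$. Let $B$ be bounded and self-adjoint, with $E(S)BE(S')=0$ whenever $\operatorname{dist}(S,S')\ge K$. Then*
$$\operatorname{top}B\le\sup_Q\operatorname{top}\big(E(Q)BE(Q)\big)+2d\|B\|/N,$$
*where $Q$ ranges over axis-parallel cubes of side $NK$.*

*Proof.* Cut the first coordinate into intervals of length $K$, so that $B$ is block tridiagonal. For each residue $\nu$ modulo $N$, form $B_\nu$ by deleting the blocks that couple intervals $j$ and $j+1$ with $j\equiv\nu$. Each $B_\nu$ is a direct sum of compressions of $B$ to slabs of width $NK$. The difference $B-N^{-1}\sum_\nu B_\nu$ is $N^{-1}$ times the off-diagonal part of $B$, so its norm is at most $2\|B\|/N$. Repeat in the other coordinates. □

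For $\rho=(x,\xi)$, let $\gamma_\rho(t)$ be the ray of the Hamiltonian $c(x)|\xi|$ that starts at $\rho$. Put
$$\mathcal K=\{\rho:\operatorname{dist}(x,V)\le r,\ \tfrac12\le c^2|\xi|^2\le2\},\qquad \mathcal D=[0,T_0]\times\{y\in\mathbb R^P:|y|\le1\}.$$
The *pattern* of $(\rho,\varepsilon)\in\mathcal K\times[0,1]$ assigns to $(t,y)\in\mathcal D$ the index of the cell containing $\gamma_\rho(t)+\varepsilon y$, or $0$ if there is none. The distance between two patterns is the fraction of $\mathcal D$ on which they differ.

Patterns need not depend uniformly continuously on the parameters, because a ray may lie in a cell face. Nevertheless, there are few essentially different ones.

**Lemma 4.** *For $0<\tau\le1/2$, the patterns can be divided into at most $(N/\tau)^C$ classes of diameter at most $2\tau$.*

*Proof.* The map $(\rho,t)\mapsto\gamma_\rho(t)$ is analytic near the compact set $\mathcal K\times[0,T_0]$. Hence each relation
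$$\gamma_\rho(t)_j+\varepsilon y_j<s \tag{4}$$
is definable in the o-minimal structure $\mathbb R_{\rm an}$ [26]. Definable families in an o-minimal structure have finite Vapnik–Chervonenkis dimension [17]. By the Sauer–Shelah lemma, any $k'\ge2$ instances $(t,y,j,s)$ of (4) take at most $(k')^C$ vectors of truth values as $(\rho,\varepsilon)$ varies.

We now use Dudley's packing argument [8]. Suppose that $M\ge2$ patterns have pairwise distances greater than $\tau$. Draw $k=\lceil2\tau^{-1}\log M\rceil$ independent uniform points of $\mathcal D$. The probability that some two patterns agree at all of them is at most $\binom M2e^{-\tau k}<1$. So some set of $k$ points distinguishes all $M$ patterns.

The values of a pattern at these points are determined by the $Pk(N+1)$ instances of (4) with $s\in\{0,h,\dots,1\}$. Thus $M\le(CN\tau^{-1}\log M)^C$, which gives $M\le(N/\tau)^C$ with a larger $C$. A maximal separated family provides the classes. □

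### 4.3 Reduction to finitely many matrices

**Theorem 1.** *There are at most $N^C$ tuples $(B_1^\alpha,\dots,B_n^\alpha)$ of matrices of size at most $N^C$, with $0\preceq B_i^\alpha\preceq ChI$, such that for all $f\in\mathbb R^n$,*
$$\operatorname{top}G(f)\le C\max_\alpha\operatorname{top}\Big(\sum_if_iB_i^\alpha\Big)+Ch\|f\|_\infty .$$

*Proof.* We may assume that $N$ is large and that $\|f\|_\infty\le1$. By (2), it suffices to treat $G_0$.

Call a tuple of nonnegative operators $B_i$ a *model* if $\|B_i\|\le Ch$ and the sum $S=\sum_iB_i$ satisfies $\|S\|\le C$ and $\operatorname{tr}S\le N^C$. The spectral subspace of $S$ for eigenvalues above $h^2$ has dimension at most $N^{C+2}$. Since $-S\preceq\sum_if_iB_i\preceq S$, compression to this subspace changes $\sum_if_iB_i$ by at most $2h\|S\|^{1/2}$. It is therefore enough to find $N^C$ models.

*Step 1: temporal frequency.* In the definition of $G_0(f)$, convolve $1_{[0,T_0]}$ with a Schwartz approximate identity at scale $1/N$ whose spectrum lies in $[-N/2,N/2]$. This changes the operator by $O(h)$. The new operator satisfies the hypothesis of Lemma 3, with $K=N$, for the spectral measure of $\Lambda\oplus(-\Lambda)$. Apply the lemma and undo the convolution. Up to $O(h)$, we need only bound the compressions of $G_0(f)$ to spectral windows of length $N^2$.

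Set $\lambda_0=N^{50+16P}$. Every window that meets $[-\lambda_0,\lambda_0]$ lies in $[-2\lambda_0,2\lambda_0]$. Compression to this interval is a model. The norm bound is Lemma 2(i). The trace bound follows from
$$\|1_{[0,2\lambda_0]}(\Lambda)\|_{L^2\to L^\infty}\le N^C,$$
which holds by elliptic regularity and Sobolev embedding.

Negative windows are complex conjugates of positive ones. It remains to treat $v=e^{-it\Lambda}a$, where $a$ has $\Lambda$-spectrum in $[\lambda,\lambda+N^2]$ and $\lambda\ge\lambda_0$. Put $\hbar=1/\lambda$.

*Step 2: smoothing the faces.* Let $\mu$ be an even nonnegative standard mollifier of radius $N^{-6}$, and put
$$f^\flat(x)=\int f(x-\sqrt\hbar\,y)\,\mu(y)\,dy .$$
The functions $f$ and $f^\flat$ differ only inside $[-1,2]^P$, within distance $\sqrt\hbar N^{-6}$ of the $P(N+1)$ mesh hyperplanes. Also $\|v(t)\|_\lambda\le CN^2\|a\|$. Lemma 2(ii) therefore gives
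$$\int|f-f^\flat|\,|v(t)|^2\le CN\cdot\sqrt\hbar N^{-6}\cdot\lambda^{1/2}N^4\|a\|^2=Ch\|a\|^2.$$

Fix a smooth function $0\le\beta\le1$ that is supported in $[1/2,2]$ and equals one on $[1,3/2]$. Define
$$U(t)=e^{-it\Lambda}\beta(\hbar^2\mathcal A),\qquad G^\flat(f)=\int_0^{T_0}U(t)^*f^\flat\,U(t)\,dt .$$
Since $\beta(\hbar^2\mathcal A)a=a$, it suffices to bound $\operatorname{top}G^\flat(f)$ on all of $L^2$, uniformly for $\hbar\le1/\lambda_0$.

*Step 3: phase space.* Choose a real $g\in C_c^\infty(0,\infty)$ with $g(s)=\sqrt s$ on $[1/4,4]$. Put $p=g(c^2|\xi|^2)$ and $\beta_0=\beta(c^2|\xi|^2)$. Let $\Phi_t$ be the Hamiltonian flow of $p$. On the support of $\beta_0$, its spatial component is $\gamma_\rho(t)$.

Make the unitary change of variables $x=\sqrt\hbar\,y$. By (E2) and Duhamel's formula,
$$U(t)=e^{-itq^{\mathrm w}}\,\beta_0(\sqrt\hbar\,\cdot)^{\mathrm w}+O(\hbar),\qquad q(Y)=\hbar^{-1}p(\sqrt\hbar\,Y). \tag{5}$$
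Derivatives of $q$ of order $k$ are $O(\hbar^{k/2-1})$. Hence (E3) applies uniformly in $\hbar$, and the flow $\chi_tY=\hbar^{-1/2}\Phi_t(\sqrt\hbar Y)$ is uniformly bi-Lipschitz.

The transform $\mathcal Ta(Y)=(2\pi)^{-P/2}\langle a,\varphi_Y\rangle$ is an isometry into $L^2(\mathbb R^{2P})$. If a symbol $s$ has derivatives of each order $k$ bounded by $C_kK^k$, with $K\ge1$, integration by parts gives
$$|\langle s^{\mathrm w}\varphi_Y,\varphi_{Y'}\rangle|\le C_M\langle(Y-Y')/K\rangle^{-M}.$$
This applies to $\beta_0(\sqrt\hbar\,\cdot)$ with $K=1$ and to $f^\flat(\sqrt\hbar\,\cdot)$ with $K=N^6$. Compose these kernel bounds with (E3). Up to $O(\hbar)$ in norm, $\mathcal TG^\flat(f)\mathcal T^*$ then has a Hermitian kernel bounded by
$$C_M\langle N^{-6}(Y-Y')\rangle^{-M}.$$

By Schur's test with $M$ large, cutting this kernel off at $|Y-Y'|=N^7$ costs $O(h)$. Apply Lemma 3 and undo the approximations. Up to $O(h)$, we need only bound the compressions of $\mathcal TG^\flat(f)\mathcal T^*$ to cubes of side $N^8$.

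Let $Q_0$ be such a cube centered at the origin. The compression to $Y_0+Q_0$ is unitarily equivalent to the form
$$\psi\mapsto\big\langle G^\flat(f)W_{Y_0}\mathcal T^*\psi,\ W_{Y_0}\mathcal T^*\psi\big\rangle,\qquad\psi\in L^2(Q_0). \tag{6}$$
For each $(\hbar,Y_0)$, the forms (6) with $f=e_1,\dots,e_n$ make up a model. Indeed, $e_i^\flat$ is nonnegative and bounded by the indicator of a cube of side $3h$, so Lemma 2(i) applies. The total trace is at most $|Q_0|=N^{16P}$. It remains to select polynomially many of these models.

*Step 4: the profile along a ray.* We use the quadratic approximation of Hepp [12]; see also [4]. Put $\rho=\sqrt\hbar\,Y_0$. Let $M_\rho(t)$ be the unitary propagator of the quadratic Hamiltonian $X\mapsto\frac12X\cdot p''(\Phi_t\rho)X$. It does not depend on $\hbar$. The function $M_\rho(t)\varphi_Z$ is a phase-space translate, by $O(|Z|)$, of a Gaussian from a fixed compact family.

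Conjugation by $W_{\chi_tY_0}$ and a scalar phase $e^{i\vartheta(t)}$ removes the affine Taylor polynomial of $q$ at $\chi_tY_0$ from the evolution equation. What remains is the quadratic Hamiltonian above plus a remainder. This remainder and all its derivatives are $O(\sqrt\hbar\langle X\rangle^3)$. Likewise, $\beta_0(\rho+\sqrt\hbar X)-\beta_0(\rho)$ and all its derivatives are $O(\sqrt\hbar\langle X\rangle)$. Duhamel's formula and (5) give
$$\big\|U(t)W_{Y_0}\varphi_Z-\beta_0(\rho)e^{i\vartheta(t)}W_{\chi_tY_0}M_\rho(t)\varphi_Z\big\|\le C\sqrt\hbar\,\langle Z\rangle^3. \tag{7}$$
Comparing two quadratic Hamiltonians in the same way gives
$$\|(M_\rho(t)-M_{\rho'}(t))\varphi_Z\|\le C|\rho-\rho'|\,\langle Z\rangle^2. \tag{8}$$

Let $\|\psi\|\le1$ and integrate (7) against $\psi(Z)$. The error is at most $C\sqrt\hbar\,N^{24+8P}\le Ch$. If $\beta_0(\rho)=0$, the form (6) is therefore $O(h)$. Otherwise it equals
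$$\int_0^{T_0}\!\!\int f\big(\gamma_\rho(t)+\sqrt\hbar\,y\big)\,\omega_{\rho,\psi}(t,y)\,dy\,dt+O(h), \tag{9}$$
where
$$\omega_{\rho,\psi}(t,\cdot)=\mu*\big|\beta_0(\rho)M_\rho(t)\mathcal T^*\psi\big|^2 .$$
The density $\omega_{\rho,\psi}$ is independent of $\hbar$ and bounded by $N^C$. By Gaussian decay, its mass outside $|y|\le R:=CN^8$ is $O(h)$. By (8),
$$\|\omega_{\rho,\psi}-\omega_{\rho',\psi}\|_{L^1}\le N^C|\rho-\rho'| .$$

*Step 5: counting.* Put $\varepsilon=R\sqrt\hbar$. For large $N$ it is less than $\min(1,r/2)$. If $\beta_0(\rho)\ne0$ and $\rho\notin\mathcal K$, the ray stays at distance at least $r/2$ from $V$, so (9) is $O(h)$.

If $\rho\in\mathcal K$, the factor $f(\gamma_\rho(t)+\sqrt\hbar y)$ on $|y|\le R$ is determined by $f$ and the pattern of $(\rho,\varepsilon)$. Suppose that two models have patterns at distance at most $2\tau$ and satisfy $|\rho-\rho'|\le\tau$. By Step 4, their forms differ by at most $N^C\tau+Ch$, uniformly in $f$ and $\psi$.

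Take $\tau=N^{-C-1}$. Lemma 4, together with a partition of $\mathcal K$ into sets of diameter at most $\tau$, divides the models into polynomially many classes of this kind. Keep one model from each class, along with the low-frequency model of Step 1. None of these choices depends on $f$. □

**Theorem 2.** *In any of the settings (a)–(c), let $w$ be a relaxed design and let $z$ be its rounding from Sect. 3.2. For each $0<\eta\le1$, with probability at least $1-h$,*
$$\pm\big(G(z)-G(w)\big)\preceq\eta\,G(w)+\frac{Ch\log N}{\eta}\,I. \tag{10}$$
*In particular, $\|G(z)-G(w)\|\le C\sqrt{h\log N}$ with probability at least $1-h$.*

*Proof.* Apply Lemma 1(ii), with $\eta/2$ and both signs, to every tuple of Theorem 1. Take a union bound and then apply Theorem 1. Since $G(w^2)\succeq0$, we obtain, with probability at least $1-h$,
$$\pm G(z-w)\preceq\tfrac\eta2\,G(z)+C\eta^{-1}h\log N\cdot I .$$
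Substituting $G(z)=G(w)+G(z-w)$ and rearranging gives (10). For the last claim, take $\eta=\sqrt{h\log N}$. □

*Remark.* Analyticity was used only in Lemma 4. That lemma also holds for smooth $c$ if no ray near $\overline V$ has contact of infinite order with a hyperplane $\{x_j=s\}$. By compactness and van der Corput's sublevel estimate, there is then a $k$ such that $|\gamma_\rho(t)_j-s|\le\tau$ holds for a total time $O(\tau^{1/k})$. An ordinary Euclidean net of parameters therefore suffices. In particular, every smooth speed is allowed when $P=1$.

## 5 Integrality gaps for functions of the covariance matrix

The E criterion responds to the rounding error at first order. For the A and D criteria the first-order term has mean zero, and we control the second-order term through the optimality condition of the relaxation.

**Theorem 3.** *In any of the settings (a)–(c), assume (1) and suppose that $\delta=h\log N/L$ is at most a sufficiently small constant.*

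*(i) For every relaxed design $w$ there is a binary design $z$ with*
$$G(z)\succeq(1-C\sqrt\delta)\,G(w).$$
*This one design satisfies $\Gamma_{post}(z)\preceq(1+C\sqrt\delta)\,\Gamma_{post}(w)$ for all $\Gamma$ and $\sigma$. In particular, $\operatorname{gap}_E\le C\sqrt\delta$.*

*(ii) For every trace-class $\Gamma$ and every $\sigma>0$, we have $\operatorname{gap}_A\le C\delta$ and $\operatorname{gap}_D\le C\delta$.*

*Proof.* (i) Round the relaxed design $(1-\eta)w+\eta L\mathbf 1$. By (1) and (10), with probability at least $1-h$,
$$G(z)\succeq(1-\eta)^2G(w)+\big((1-\eta)\eta L\kappa-CL\delta/\eta\big)I .$$
The last term is nonnegative when $\eta$ is a sufficiently large multiple of $\sqrt\delta$. The claim on $\Gamma_{post}$ follows because inversion reverses the operator order.

(ii) Rescaling $\Gamma$, we may take $\sigma=1$. We may also assume that $\Gamma$ has finite rank. Indeed, both criteria converge under spectral truncation of $\Gamma$, and there are only finitely many binary designs. Compress all operators to the range of $\Gamma$.

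Let $\alpha=C_1\delta\le1/2$, with $C_1$ a large constant. Let $w$ be optimal among the relaxed designs with all $w_i\ge\alpha L$, and let $\Psi$ be its criterion value. If $w^*$ is an unrestricted relaxed optimum, then $(1-\alpha)w^*+\alpha L\mathbf 1$ is a competitor. Hence $\Psi$ is within relative error $2\alpha$ of the relaxed optimum.

Put $X=\Gamma^{-1}+G(w)$. Let $s=2$ for the A criterion and $s=1$ for the D criterion. The rate of improvement in coordinate $i$ is $g_i=\operatorname{tr}(X^{-s}G_i)\ge0$, and
$$\kappa L\operatorname{tr}X^{-s}\le L\sum_ig_i\le\sum_iw_ig_i\le\Psi. \tag{11}$$
The first inequality is (1). The second is the optimality of $w$ in the feasible direction $L\mathbf 1-w$. The third follows from $G(w)\preceq X$ for A, and from $x/(1+x)\le\log(1+x)$ for D.

Round $w$ to $z$, and put $H=G(z-w)$. We have $G(w)\succeq C_1\kappa h\log N\cdot I$. So (10) with $\eta=1/4$ shows that the event $\mathcal E=\{X+H\succeq X/2\}$ has probability at least $1-h$. For A use the identity
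$$(X+H)^{-1}=X^{-1}-X^{-1}HX^{-1}+X^{-1}H(X+H)^{-1}HX^{-1},$$
and for D use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. On $\mathcal E$, the loss from replacing $w$ by $z$ is then at most
$$-\sum_ig_i(z_i-w_i)+2\operatorname{tr}(X^{-s}HX^{-1}H). \tag{12}$$

The first term has mean zero. By (11), its integral over $\mathcal E$ is at most
$$\mathbb P(\mathcal E^c)\sum_ig_i\le h\Psi/L .$$

For Hermitian $B$, the rearrangement inequality in an eigenbasis of $X$ gives $\operatorname{tr}(X^{-s}BX^{-1}B)\le\operatorname{tr}(X^{-s-1}B^2)$. Using Lemma 1(i), the bound $G_i^2\preceq Ch\,G_i$, and (11), we find
$$\mathbb E\operatorname{tr}(X^{-s}HX^{-1}H)\le Ch\operatorname{tr}\big(X^{-s-1}G(w)\big)\le Ch\operatorname{tr}X^{-s}\le Ch\Psi/L .$$
Since $\mathbb P(\mathcal E)\ge1/2$, some outcome in $\mathcal E$ makes (12) at most $Ch\Psi/L$. Adding the relative error $2\alpha$ proves (ii). □

The theorem also covers sparse arrays. Relative accuracy $\epsilon$ in (i) needs only $n_0\ge C\epsilon^{-2}N^{P-1}\log N$ of the $N^P$ cells.

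## 6 Lower bounds for a model problem

In this section we take setting (a) with $c\equiv1$ and $T=1/2$. Let $\mathcal H_N$ be the space of solutions whose spatial Fourier modes $m\in\mathbb Z^P$ satisfy $|m|_\infty\le3PN$. It is invariant under translations and has dimension at most $Cn$. Let $G^N(f)$ be the compression of $G(f)$ to $\mathcal H_N$.

**Lemma 5.** *If $\sum_if_i=0$, then*
$$\|G^N(f)\|_F^2\ge c_0N^{P-1}\|f\|_{L^2}^2\qquad\text{and}\qquad\|G^N(f)\|^2\ge c_0h\|f\|_{L^2}^2 .$$

*Proof.* Consider the orthonormal solutions with $v=a_me^{2\pi i(m\cdot x-|m|t)}$, where $a_m\ge2^{-1/2}$. If $|m|$ and $|m-k|$ differ by at most one, the matrix entry of $G(f)$ between $m$ and $m-k$ has modulus at least $|\hat f(k)|/(2\pi)$.

Fix $k\ne0$ with $|k|_\infty\le N/2$, and let $k_j$ be a coordinate of largest modulus. Choose the coordinates of $m$ other than $m_j$ freely in $\{1,\dots,N\}$. Then choose the integer $m_j$ so that
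$$\big||m|^2-|m-k|^2\big|=\big|2m\cdot k-|k|^2\big|\le|k_j| .$$
Since $|k_j|\le|m|+|m-k|$, the two lengths differ by at most one. Both modes have maximum norm at most $3PN$. So each such $k$ contributes $N^{P-1}$ entries of the stated size.

Because $f$ is constant on cells, $|\hat f(k)|$ is the modulus of its discrete Fourier coefficient times a product of sinc factors. This product is at least $(2/\pi)^P$ for $|k|_\infty\le N/2$. The discrete Parseval identity gives the first bound. Dividing by $\dim\mathcal H_N$ gives the second. □

**Theorem 4.** *The following hold for the model problem.*

*(i) If $w\equiv L$, then every binary design satisfies $\|G(z)-G(w)\|\ge c_0\sqrt{hL(1-L)}$.*

*Now let $N$ be even, $L=1/2$ and $\sigma=1$.*

*(ii) If $\Gamma$ is the orthogonal projection onto $\mathcal H_N$, then $\operatorname{gap}_A\ge c_0h$ and $\operatorname{gap}_D\ge c_0h$.*

*(iii) There is a prior covariance on $\mathcal H_N$, with eigenvalues in $[1,2]$, for which $\operatorname{gap}_E\ge c_0\sqrt h$.*

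*Proof.* (i) Apply Lemma 5, using $\|z-w\|_{L^2}^2=L(1-L)$.

(ii) Both criteria are invariant under translations of the mesh, so their gradients at $w\equiv1/2$ are constant vectors. The first derivative in the direction $z-w$ therefore vanishes. Along the segment from $w$ to $z$, the precision matrix lies between $I$ and $\frac32I$. Hence the second derivatives of $\phi_A$ and $-\phi_D$ along it are at least
$$c_0\|G^N(z-w)\|_F^2\ge c_0N^{P-1}.$$
Both criteria are at most $Cn$, which proves (ii).

(iii) Here we need a one-sided bound, and we obtain it by comparing volumes. Let
$$\mathcal B=\Big\{f\in\mathbb R^n:\ \sum_if_i=0,\ \ G^N(f)\succeq-I\Big\}.$$
The $n$ mesh translates of any $f\in\mathcal B$ lie in $\mathcal B$ and sum to zero, so $G^N(f)\preceq(n-1)I$. By Lemma 5, $\mathcal B$ is a bounded convex body of dimension $n-1$. Its barycenter is invariant under translations and hence is the origin.

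For a convex body with barycenter at the origin, the Milman–Pajor inequality [19] states that
$$\operatorname{vol}\mathcal B\le2^{n-1}\operatorname{vol}(\mathcal B\cap-\mathcal B).$$
By Lemma 5, $\mathcal B\cap-\mathcal B$ lies in a Euclidean ball of radius $C\sqrt{n/h}$. Thus $\operatorname{vol}\mathcal B\le(C/\sqrt h)^{n-1}$.

The relaxed designs form a central hyperplane section of the unit cube, which has volume at least one [11]. Let $\epsilon$ be a sufficiently small multiple of $\sqrt h$. Then the sets $z-\epsilon\mathcal B$ with $z$ binary, of which there are at most $2^n$, have total volume less than one. Choose a relaxed design $w_0$ outside their union. For every binary design $z$, the matrix $G^N(z-w_0)$ has an eigenvalue below $-\epsilon$.

Take $\Gamma=(I-G^N(w_0))^{-1}$ on $\mathcal H_N$. Its eigenvalues lie in $[1,2]$, and
$$\Gamma_{post}(w)=\big(I+G^N(w-w_0)\big)^{-1}.$$
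Hence $\phi_E(w_0)=1$, while $\phi_E(z)\ge1+\epsilon$ for every binary design $z$. □

## 7 Conclusions

Relaxation followed by randomized rounding is asymptotically exact for the wave observation problems considered here, although the forward map is not compact and basic SUR can fail. Under (1), and with a fixed fraction of the cells selected, the relative gap is $O(h\log(1/h))$ for the A and D criteria and $O(\sqrt{h\log(1/h)})$ for the E criterion. These bounds hold uniformly over Gaussian priors and noise levels, and their exponents are optimal in the worst case.

Several limitations remain. Our upper and lower bounds differ by a logarithm for A and D and by its square root for E. We do not know whether these factors are necessary, and the lower bounds are proved only for the periodic model problem. Each sensor records the field on its whole cell, so point sensors are not covered. Sensors may touch a reflecting boundary only in setting (c), and smooth nonanalytic speeds are covered only under the condition of the Remark. Finally, the equation is linear and scalar. Hyperbolic systems on networks [9], such as the nonlinear pipeline model of [28], require further work.
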